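\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\one}{\mathbf 1}

\title{Replicas and Lotteries:\\ Matching the First Best in Bayesian Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truthful mechanisms for makespan minimization on \(m\) unrelated machines lose a factor linear in \(m\) in the worst case, and even Bayesian incentive compatible (BIC) mechanisms cannot always reach the first-best makespan. Mu'alem~\cite{Mu} recently proposed to compensate by sampling independent copies, or \emph{layers}, of the market. Under a bounded-collision assumption, \(O(m/\varepsilon)\) layers bring the MinWork mechanism within a factor \(1+\varepsilon\) of the expected first best of the original market. We ask the question for \(\varepsilon=0\), as in the Bulow--Klemperer theorem. Can a bounded number of layers remove the loss altogether, and how many are needed?

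Let \(n\) be the number of jobs and \(\nu=\min\{m,n\}\). The answer has three parts. First, with \(256\nu\) layers, a prior-independent, truthful-in-expectation mechanism has expected makespan at most the original first best for \emph{every} prior. Its makespan is even stochastically dominated by the first-best makespan. Second, this is optimal up to the constant: on a prior with correlated machines, every randomized BIC mechanism needs at least \(\nu\) layers, even if it knows the prior. Third, deterministic truthful and universally truthful mechanisms need \(2^{\Omega(\nu)}\) layers, even on a known product prior, and \(2^{O(n)}\) layers suffice for a universally truthful mechanism on every prior. Thus, for \(n=m\), matching the first best on all priors takes \(\Theta(m)\) layers under truthfulness in expectation and \(2^{\Theta(m)}\) layers under universal truthfulness.
\end{abstract}

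%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In the scheduling problem of Nisan and Ronen~\cite{NR}, \(n\) jobs must be assigned to \(m\) unrelated machines so that the largest load, the makespan, is small. Each machine belongs to an agent who privately knows its processing times and who maximizes payment minus load. The \emph{first best} is the optimal makespan when incentives are ignored.

The worst-case cost of incentives is now understood. MinWork, which buys each job from its fastest machine in a second-price auction, is an \(m\)-approximation, and no deterministic truthful mechanism is better~\cite{NR,CKK}. Truthfulness in expectation cannot bring the ratio below \((m+1)/2\)~\cite{ACKKS,WXZ}. Some loss remains even with a known prior and Bayesian incentive compatibility (BIC)~\cite{Mu}.

Bulow and Klemperer~\cite{BK} showed that extra competition can make up for the limitations of a mechanism. Mu'alem~\cite{Mu} brought this idea to arbitrary scheduling priors through the \emph{profile-resampling} model. The market is enlarged to \(r\) independent draws of the whole processing-time matrix, called layers, while the benchmark remains the expected first best of one layer. In this model MinWork has ratio at most \(1+\Delta_r(m-1)/(2r)\), where \(\Delta_r\) measures how often two jobs go to the same machine. When \(\Delta_r\) is bounded, \(O(m/\varepsilon)\) layers therefore give a \((1+\varepsilon)\)-approximation. For MinWork this is tight, so no finite number of layers guarantees ratio \(1\)~\cite[Proposition~2]{Mu}.

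The Bulow--Klemperer theorem, however, has no \(\varepsilon\). Is there a truthful mechanism that, with a number of layers independent of the prior, is \emph{at least as good} as an omniscient scheduler in the original market? The difficulty lies in rare events. The benchmark takes full advantage of an exceptionally good layer, however rare it is. A mechanism with \(r\) layers sees such a layer about \(r\) times as often, but almost never sees two. To keep up, it must recover about a \(1/r\) fraction of the advantage from a single layer whose machines have no comparable competitors. Throughout, let \(\nu=\min\{m,n\}\).

\paragraph{An Exact Bulow--Klemperer Theorem.}
We show that \(256\nu\) layers suffice for every prior (Theorem~\ref{thm:upper}). Our mechanism, Shortlist, sends each job to one of its \(32\nu\) fastest machines, each with the same probability. These marginal probabilities alone make it truthful in expectation, so the correlation between jobs may depend on the reports in any way. We use this freedom to embed modified optimal schedules of the best layers in the lottery. For every deadline, Shortlist meets the deadline at least as often as the first best of the original market does. Compared with the bound of~\cite{Mu}, the error \(\varepsilon\) and the collision assumption both disappear, and \(O(m/\varepsilon)\) becomes \(O(\min\{m,n\})\). In return, universal truthfulness is weakened to truthfulness in expectation.

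\paragraph{A Linear Bayesian Lower Bound.}
No mechanism improves on this by more than a constant factor. We construct a prior, with correlation between the machines of a layer, on which every randomized BIC mechanism needs at least \(\nu\) layers (Theorem~\ref{thm:bic}). Over the class of all priors, neither knowledge of the prior nor the relaxation to BIC changes the order of the number of layers.

\paragraph{The Value of Lotteries: An Exponential Separation.}
The weaker notion of truthfulness is necessary. On a product prior, every deterministic truthful mechanism, and hence every universally truthful one, needs \(2^{\Omega(\nu)}\) layers (Theorem~\ref{thm:det-lower}). Conversely, a prior-independent universally truthful mechanism matches the first best with \(2^{O(n)}\) layers (Theorem~\ref{thm:det-upper}). For \(n\le m\), the number of layers required is thus \(\Theta(n)\) under one notion of randomized truthfulness and \(2^{\Theta(n)}\) under the other. By contrast, their optimal worst-case approximation ratios are both \(m/2+o(m)\)~\cite{ACKKS}.

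Both lower bounds are about matching the first best exactly. The shortfall they establish is very small, so they do not apply to \((1+\varepsilon)\)-approximation for fixed \(\varepsilon\).

\subsection{Related Work}

The closest work is that of Mu'alem~\cite{Mu}, whose model and benchmark we use. Besides the augmentation bound, that paper proves a \(4/3\) lower bound for randomized BIC mechanisms and an \(8/7\) gap between deterministic and randomized BIC mechanisms, both without augmentation. The prior-free lower bounds quoted above are due to Christodoulou, Koutsoupias, and Kov\'acs~\cite{CKK}, Anastasiadis et al.~\cite{ACKKS}, and Wang, Xu, and Zhang~\cite{WXZ}; see also Li~\cite{Li}.

Chawla, Hartline, Malec, and Sivan~\cite{CHMS} gave earlier Bulow--Klemperer-style results for scheduling. For independent, machine-symmetric processing times, they approximate the optimum on a fraction of the machines, for example within \(O(n/m)\) on half of them. Giannakopoulos and Kyropoulou~\cite{GK} analyze MinWork under such priors. Daskalakis and Weinberg~\cite{DW} approximate the optimal BIC mechanism in polynomial time. None of these guarantees reaches the first best. Outside scheduling, Eden et al.~\cite{EFFTW} introduced the term \emph{competition complexity} for the number of extra agents needed to match a benchmark, and Babaioff, Goldner, and Gonczarowski~\cite{BGG} use a first-best benchmark in two-sided markets.

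Several of our tools are borrowed. Fixing truthful marginals and then choosing a good lottery with those marginals is the approach of Lavi and Swamy~\cite{LS} and of Lu and Yu~\cite{LY}. The last step of our decomposition is the rounding of Shmoys and Tardos~\cite{ST}. That rounding can add a whole job to each load, and the preceding steps are what remove this loss. Our lower bounds use Rochet's cycle inequalities~\cite{Rochet}, and the staircase of types in Section~\ref{sec:bic} resembles the envy-free lower-bound instance of Cohen et al.~\cite{CFFKO}. The universally truthful mechanism runs successive stages on disjoint sets of machines, as in~\cite{CHMS}. It also uses color-coding~\cite{AYZ} and the folklore modular-sum strategy for hat guessing. Hat guessing was applied to auction design by Aggarwal et al.~\cite{AFGHIS}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
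\section{Model and Preliminaries}
\label{sec:model}

Write \([q]=\{1,\ldots,q\}\). Fix \(m\ge2\) and \(n\ge1\), and let \(\nu=\min\{m,n\}\). For a vector \(u\) indexed by jobs and a set \(S\) of jobs, let \(u(S)=\sum_{j\in S}u_j\). For a processing-time matrix \(t\in\mathbb R_+^{m\times n}\), let \(\OPT_m(t)\) be the minimum makespan of an allocation of the jobs to its \(m\) machines. A \emph{prior} is any distribution \(F\) on such matrices. It is a \emph{product prior} if the rows are independent.

The \(r\)-layer market consists of independent draws \(T^{(1)},\ldots,T^{(r)}\sim F\). Machine \(i\) of layer \(a\) is the \emph{slot} \(s=(i,a)\). Each of the \(mr\) slots is a separate agent, whose type \(t_s=(t_{sj})_{j\in[n]}\) is its row. A mechanism collects reports, assigns each of the \(n\) jobs to exactly one slot, and makes payments. Utility is payment minus true load. We write \(\Cmax\) for the makespan under truthful reports.

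A deterministic mechanism is \emph{truthful} if reporting the true type is a dominant strategy for every slot. A randomized mechanism is \emph{universally truthful} if it is a distribution over deterministic truthful mechanisms. It is \emph{truthful in expectation} if, for all reports of the others, the true type maximizes a slot's expected utility over the mechanism's coins. It is \emph{BIC} if the true type maximizes expected utility when the others report truthfully and their types are drawn conditionally on the slot's own type. Each notion implies the next. A mechanism is \emph{ex-post individually rational} if a truthful slot never has negative utility, and \emph{prior-independent} if its definition depends only on \(m\), \(n\), and \(r\). Our lower bounds assume neither property.

\begin{definition}
A mechanism for the \(r\)-layer market \emph{matches the first best} on \(F\) if
\[
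\E[\Cmax]\le\E_{T\sim F}[\OPT_m(T)].
\]
\end{definition}

Both lower bounds use incentives only through the following standard inequality~\cite{Rochet}.

\begin{lemma}[Cycle inequality]
\label{lem:cycle}
Let \(\alpha^1,\ldots,\alpha^d\) be types of one slot, and put \(\alpha^{d+1}=\alpha^1\). Suppose that, whichever of these types is true, reporting \(\alpha^\ell\) yields the vector \(q^\ell\) of allocation probabilities and the expected payment \(P_\ell\). If none of these types gains by reporting another, then
\[
\sum_{\ell=1}^d(\alpha^\ell-\alpha^{\ell+1})\cdot q^\ell\le0.
\]
In particular, for \(d=2\) we have \((\alpha^1-\alpha^2)\cdot q^1\le(\alpha^1-\alpha^2)\cdot q^2\).
\end{lemma}

\begin{proof}
Sum the inequalities \(P_{\ell+1}-\alpha^{\ell+1}\cdot q^{\ell+1}\ge P_\ell-\alpha^{\ell+1}\cdot q^\ell\) around the cycle.
\end{proof}

We also use K\H onig's edge-coloring theorem: the edges of a bipartite graph of maximum degree at most \(d\) can be colored with \(d\) colors so that edges with a common endpoint have different colors. A vertex of degree \(d\) then meets every color exactly once.

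%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Exact Bulow--Klemperer Theorem}
\label{sec:upper}

This section proves our main result. Set
\[
K=8\nu,\qquad N=32\nu,
\]
and assume \(r\ge256\nu\). We have not optimized these constants.

\paragraph{Shortlists.}
Fix a profile \(t\) of reports. The \emph{shortlist} \(\Lambda_j\) of job \(j\) consists of the \(N\) slots with the smallest times for \(j\), with ties broken by a fixed order of the slots. Its \emph{cutoff} is \(c_j=\max_{s\in\Lambda_j}t_{sj}\). Thus
\begin{equation}
\label{eq:cutoff}
t_{sj}\le c_j\quad\text{for }s\in\Lambda_j,
\qquad
t_{sj}\ge c_j\quad\text{for }s\notin\Lambda_j.
\end{equation}
Number the layers so that their optimal makespans satisfy \(z_1\le\cdots\le z_r\). Let \(x^a\) be an optimal allocation within layer \(a\), and let \(x^a_j\) be the slot to which it sends job \(j\). Since \(x^a\) uses at most \(\nu\) slots, its total work is at most \(\nu z_a\).

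\subsection{The decomposition}

We split the uniform marginals on the shortlists into \(N\) equally likely random allocations, which we call \emph{rounds}. Round \(k\) is \emph{early} if \(k\le K\) and \emph{late} otherwise. Its \emph{deadline} is
\[
\zeta_k=
\begin{cases}
z_k & \text{if }k\le K,\\
z_{2N} & \text{if }K<k\le N.
\end{cases}
\]

\begin{lemma}[Decomposition]
\label{lem:decomposition}
For every profile \(t\), there are random allocations \(X^1,\ldots,X^N\), each sending every job to a slot on its shortlist, such that
\begin{enumerate}[label=(\roman*)]
\item \(\sum_{k=1}^N\Prb[X^k_j=s]=1\) for every job \(j\) and every \(s\in\Lambda_j\);
\item every realization of \(X^k\) has makespan at most \(\zeta_k\).
\end{enumerate}
\end{lemma}

\begin{proof}
Call job \(j\) \emph{pinned} in round \(k\) if the round is early and \(x^k_j\in\Lambda_j\). Otherwise call it \emph{loose} in round \(k\). We first show that, in every round \(k\),
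\begin{equation}
\label{eq:loose}
c_j\le\zeta_k\ \text{ for every loose job }j,
\qquad\text{and}\qquad
\sum_{j\text{ loose}}c_j\le2\nu\zeta_k.
\end{equation}
In an early round, \eqref{eq:cutoff} shows that the cutoff of a loose job is at most its time under \(x^k\). This gives both bounds. In a late round, consider the slots \(x^1_j,\ldots,x^{2N}_j\). They lie in different layers, so at least \(N\) of them are outside \(\Lambda_j\). Hence \(c_j\le z_{2N}\) and
\(
Nc_j\le\sum_{a=1}^{2N}t_{x^a_j,\,j}.
\)
Summing over the jobs gives \(N\sum_jc_j\le2N\nu z_{2N}\), which proves \eqref{eq:loose}.

A loose job is \emph{large} in round \(k\) if \(c_j>\zeta_k/2\), and \emph{small} otherwise. An early round \(k\) has at most \(\nu\) large jobs, because no two of them share a slot under \(x^k\). All late rounds have the same set of large jobs,
\[
L=\{j:c_j>z_{2N}/2\},
\]
and \(|L|\le4\nu\) by \eqref{eq:loose}. Since every deadline is at most \(z_{2N}\), a job of \(L\) is pinned or large in every round.

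We place the pinned and large jobs deterministically, never giving a job the same slot in two rounds. We then spread the small jobs over what remains.

\medskip\noindent\emph{Step 1: pinned jobs.}
In every early round \(k\), send each pinned job \(j\) to \(x^k_j\). For a fixed job these slots are distinct, since they lie in different layers.

\medskip\noindent\emph{Step 2: large jobs in early rounds.}
Consider in turn the pairs \((j,k)\) with \(k\) early and \(j\) large in round \(k\). Send \(j\) to a slot of \(\Lambda_j\) that is still empty in round \(k\) and has not been given to \(j\) in another round. The first condition excludes at most \(2\nu\) slots and the second at most \(K\). Since \(2\nu+K<N\), such a slot exists.

\medskip\noindent\emph{Step 3: large jobs in late rounds.}
Each job of \(L\) has now been given exactly \(K\) slots of its shortlist. Join it to the other \(N-K\). In this bipartite graph every slot has degree at most \(|L|\le N-K\). By K\H onig's theorem, we can color the edges with the \(N-K\) late rounds. In each late round, this sends the jobs of \(L\) to distinct slots. Property (i) now holds for every \(j\in L\).

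Call a pair \((k,s)\) \emph{blocked} if slot \(s\) holds a pinned or large job in round \(k\). Each round belongs to at most \(4\nu\) blocked pairs. Each slot belongs to at most \(K+|L|\le12\nu\) blocked pairs, because each job of \(L\) visits it at most once.

\medskip\noindent\emph{Step 4: candidate slots for small jobs.}
Fix \(j\notin L\). Let \(R_j\) be the set of rounds in which \(j\) is small, and let \(A_j\) be the set of slots of \(\Lambda_j\) not yet given to \(j\). These sets have the same size \(M\), and \(M\ge N-K=24\nu\). Join \(k\in R_j\) to \(s\in A_j\) whenever \((k,s)\) is not blocked. We claim that this graph contains \(h=4\nu\) edge-disjoint perfect matchings.

Suppose that fewer than \(h\) perfect matchings have been removed. In the remaining graph, each round is nonadjacent to at most \(8\nu\) slots, and each slot is nonadjacent to at most \(16\nu\) rounds. Let \(W\subseteq R_j\) be nonempty. If \(|W|\le16\nu\), then \(W\) has at least \(M-8\nu\ge|W|\) neighbors. If \(|W|>16\nu\), then every slot of \(A_j\) is a neighbor of \(W\). Hall's theorem gives another perfect matching, proving the claim.

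Call \(s\) a \emph{candidate} for \(j\) in round \(k\) if \((k,s)\) belongs to one of these matchings. Job \(j\) has exactly \(h\) candidates in each round of \(R_j\), and each slot of \(A_j\) is a candidate for \(j\) in exactly \(h\) rounds.

\medskip\noindent\emph{Step 5: rounding.}
Fix a round \(k\), and join each small job to its \(h\) candidates. Following~\cite{ST}, sort the edges at each slot by nonincreasing cutoff and divide them into consecutive groups of \(h\), of which only the last may be incomplete. Treat each group as a separate vertex. The resulting bipartite graph has maximum degree at most \(h\), so K\H onig's theorem colors its edges with \(h\) colors. Choose a color uniformly at random, and send each small job along its edge of that color. This completes the definition of \(X^k\).

Each small job goes to each of its candidates with probability \(1/h\). By Step~4, property (i) follows for \(j\notin L\).

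It remains to check (ii). A slot holding pinned jobs holds nothing else, so its load is at most its load under \(x^k\). A large job is alone on its slot, whose load is at most \(c_j\le\zeta_k\). Any other slot receives at most one small job from each of its groups. The job from the first group has cutoff at most \(\zeta_k/2\). The job from any later group has cutoff at most the average cutoff in the preceding group. By \eqref{eq:cutoff} and \eqref{eq:loose}, the load is at most
\[
\frac{\zeta_k}{2}+\frac1h\sum_{j\text{ loose}}c_j
\le\frac{\zeta_k}{2}+\frac{2\nu\zeta_k}{4\nu}
=\zeta_k.\qedhere
\]
\end{proof}

\subsection{The Upper Bound}

\paragraph{The Shortlist mechanism.}
Given the reports, construct \(X^1,\ldots,X^N\) as in Lemma~\ref{lem:decomposition}, resolving all arbitrary choices lexicographically. Choose \(k\in[N]\) uniformly at random and allocate according to \(X^k\). For each job \(j\), pay the slot that receives it the \((N+1)\)-st smallest report for \(j\).

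\begin{theorem}[Exact Bulow--Klemperer theorem]
\label{thm:upper}
Let \(r\ge256\min\{m,n\}\). Shortlist is prior-independent, truthful in expectation, and ex-post individually rational. For every prior \(F\) and every \(z\ge0\),
\begin{equation}
\label{eq:dominance}
\Prb[\Cmax\le z]\ge\Prb_{T\sim F}[\OPT_m(T)\le z].
\end{equation}
In particular, Shortlist matches the first best on every prior.
\end{theorem}

\begin{proof}
The mechanism does not refer to \(F\). Fix a slot \(s\) and the reports of the others, and let \(\pi_j\) be the \(N\)-th smallest of their reports for job \(j\). Slot \(s\) is on the shortlist of \(j\) if it reports less than \(\pi_j\), and is not if it reports more. If it is on the shortlist, then by Lemma~\ref{lem:decomposition}(i) it receives \(j\) with probability exactly \(1/N\), and it is then paid \(\pi_j\). With true type \(t_s\), its expected utility from any report is therefore
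\[
\frac1N\sum_{j:\,s\in\Lambda_j}(\pi_j-t_{sj}).
\]
The truthful report includes every positive term and no negative term, so it is optimal. A truthful slot receives \(j\) only if \(t_{sj}\le\pi_j\), which gives ex-post individual rationality.

Now fix a realized profile \(t\), and let \(B\) be the number of layers whose optimum is at most \(z\). If \(B\ge2N\), then every deadline is at most \(z\), and \(\Cmax\le z\) with certainty. If \(B<2N\), then the first \(\min\{B,K\}\) deadlines are at most \(z\). Since \(2N=8K\), we have \(\min\{B,K\}\ge B/8\) in this case. Thus, in both cases,
\begin{equation}
\label{eq:pointwise}
\Prb[\Cmax\le z\mid t]\ge\min\left\{1,\frac{B}{256\nu}\right\}\ge\frac Br.
\end{equation}
The expectation of \(B/r\) is \(\Prb_{T\sim F}[\OPT_m(T)\le z]\), which proves \eqref{eq:dominance}. Integrating the complementary probabilities over \(z\) gives the last statement.
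\end{proof}

\subsection{Consequences and Examples}

\begin{itemize}[leftmargin=*]
\item \textbf{A prior-free guarantee.}
Inequality \eqref{eq:pointwise} holds for every profile. It implies that the expected makespan is at most the average of the \(256\nu\) smallest layer optima. In particular, Theorem~\ref{thm:upper} remains true for dependent layers, as long as each has distribution \(F\).

\item \textbf{Any scheduling algorithm can be matched.}
The proof uses only that \(x^a\) is an allocation within layer \(a\) with makespan \(z_a\). We may therefore compute \(x^a\) by any algorithm, without changing the marginals or the prices. The remaining steps take polynomial time. The resulting mechanism is truthful in expectation, and its expected makespan is at most that of the algorithm in the original market. With the algorithm of Lenstra, Shmoys, and Tardos~\cite{LST}, this gives a polynomial-time \(2\)-approximation to the original first best using \(256\nu\) layers.

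\item \textbf{Nearly identical machines.}
Let \(n=m\), and let each machine independently draw one number uniformly from \([1,1+\delta]\) as its time for every job. The first best is at most \(1+\delta\). For every \(r\), MinWork almost surely puts all jobs on one slot and has makespan at least \(m\). Shortlist always has makespan at most \(1+\delta\).
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Linear Randomized-BIC Lower Bound}
\label{sec:bic}

We now show that Theorem~\ref{thm:upper} has the right order. In the hard instance, a rare layer offers one of \(\nu\) opportunities to finish early. All of them contribute equally to the benchmark, but BIC allows the mechanism to collect only about one opportunity's worth from each layer.

In this section and in Section~\ref{sec:det-lower} we use only \(\nu\) jobs. Any further jobs have time zero on every machine and are ignored.

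\paragraph{The hard instance.}
Let \(\nu\ge2\), and set
\[
\delta=\frac1{10\nu^2},\qquad
g_\ell=\delta^{\nu+2-\ell}\quad(\ell\in[\nu]),\qquad
\kappa=\Bigl(\sum_{\ell=1}^\nu\frac1{g_\ell}\Bigr)^{-1},\qquad
\eta=\frac{\kappa}{8\nu^4}.
\]
With probability \(1-\eta\), a layer is \emph{ordinary}: every job has time \(1\) on every machine. With probability \(\eta\), it is \emph{active}. In an active layer, machine \(1\) has type \(\alpha^\ell\) with probability \(\kappa/g_\ell\), and machine \(2\) has type \(\beta\), where
\[
\alpha^\ell_j=
\begin{cases}
2/3 & \text{if }j<\ell,\\
1-\delta & \text{if }j=\ell,\\
1+\delta & \text{if }j>\ell,
\end{cases}
\qquad\qquad
\beta_j=g_j+\frac{1-\sum_{\ell}g_\ell}{\nu-1}.
\]
All other machines still have time \(1\) for every job. The type \(\beta\) is chosen so that
\begin{equation}
\label{eq:helper}
\beta([\nu]\setminus\{j\})=1-g_j\quad\text{for every }j,
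\qquad\text{and}\qquad
\beta([\nu])>1.
\end{equation}

\paragraph{The first-best optimum.}
An ordinary layer has optimum \(1\), since \(\nu\le m\). In an active layer with type \(\alpha^\ell\), giving job \(\ell\) to machine \(1\) and the rest to machine \(2\) has makespan \(1-g_\ell\). Call \(1\) minus the makespan the \emph{saving}. The expected saving of the first best satisfies
\begin{equation}
\label{eq:bic-first-best}
\E[1-\OPT_m]\ge\eta\sum_{\ell=1}^\nu\frac{\kappa}{g_\ell}\,g_\ell=\eta\kappa\nu.
\end{equation}

\subsection{The staircase inequality}

Fix a BIC mechanism with \(r<\nu\) layers, and fix a layer \(a\). Let \(\mathcal E_\ell\) be the event that \(a\) is the only active layer and slot \((1,a)\) has type \(\alpha^\ell\). Let \(S\) be the set of jobs that this slot receives. Say that \(S\) \emph{overloads} \(\alpha^\ell\) if it contains at least two jobs or a job \(j>\ell\). In that case \(\alpha^\ell(S)\ge1+\delta\). Define
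\[
u_\ell=\Prb[S=\{\ell\}\mid\mathcal E_\ell],
\qquad
o_\ell=\Prb[S\text{ overloads }\alpha^\ell\mid\mathcal E_\ell].
\]

\begin{claim}[Staircase inequality]
\label{clm:staircase}
We have \(\displaystyle\sum_{\ell=1}^\nu u_\ell\le1+8\delta+4\nu o_\nu+4\nu^3\eta\).
\end{claim}

\begin{proof}
Each type \(\alpha^\ell\) tells slot \((1,a)\) that its layer is active and nothing more about the other slots. All these types therefore have the same beliefs, and Lemma~\ref{lem:cycle} applies to their interim allocation vectors. Let \(q^\ell\) be the allocation vector of the slot conditional on \(\mathcal E_\ell\). Some other layer is active with probability at most \(\nu\eta\), so \(q^\ell\) differs from the interim vector by at most \(\nu\eta\) in each coordinate. Any two of the types differ by at most \(1\) in each coordinate. Hence, with \(\alpha^{\nu+1}=\alpha^1\),
\begin{equation}
\label{eq:cycle-approx}
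\sum_{\ell=1}^\nu(\alpha^\ell-\alpha^{\ell+1})\cdot q^\ell\le\nu^3\eta.
\end{equation}

For \(\ell<\nu\), the vector \(\alpha^\ell-\alpha^{\ell+1}\) is nonnegative and its \(\ell\)-th coordinate is \(1/3-\delta\). The \(\ell\)-th term is therefore at least \((1/3-\delta)u_\ell\).

Every coordinate of \(\alpha^\nu-\alpha^1\) is at least \(-(1/3+\delta)\), and its last coordinate is \(-2\delta\). Thus, for every set \(S\),
\[
(\alpha^\nu-\alpha^1)(S)\ge
\left(\tfrac13-\delta\right)\one\{S=\{\nu\}\}
-\left(\tfrac13+\delta\right)
-\nu\,\one\{S\text{ overloads }\alpha^\nu\}.
\]
Taking the expectation conditional on \(\mathcal E_\nu\) and substituting in \eqref{eq:cycle-approx} gives
\[
\left(\tfrac13-\delta\right)\sum_{\ell=1}^\nu u_\ell
\le\left(\tfrac13-\delta\right)+2\delta+\nu o_\nu+\nu^3\eta.
\]
The claim follows because \(1/3-\delta\ge1/4\).
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Randomized BIC lower bound]
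\label{thm:bic}
Let \(\nu=\min\{m,n\}\ge2\). On the correlated prior above, no randomized BIC mechanism with \(r<\nu\) layers matches the first best.
\end{theorem}

\begin{proof}
Fix a layer \(a\) and condition on \(\mathcal E_\ell\). The saving can be positive only if slots \((1,a)\) and \((2,a)\) receive all the jobs. By \eqref{eq:helper}, the saving is at most \(g_\ell\) if \(S=\{\ell\}\), at most \(g_j\le\delta g_\ell\) if \(S=\{j\}\) with \(j<\ell\), and at most \(0\) if \(S\) is empty. In every other case \(S\) overloads \(\alpha^\ell\), and the saving is at most \(-\delta\).

Conditional on \(a\) being the only active layer, the expected saving is therefore at most
\begin{align*}
\sum_{\ell=1}^\nu\frac{\kappa}{g_\ell}\bigl(g_\ell u_\ell+\delta g_\ell-\delta o_\ell\bigr)
&\le\kappa\Bigl(\sum_{\ell=1}^\nu u_\ell+\nu\delta-\frac{o_\nu}{\delta}\Bigr)\\
&\le\kappa\bigl(1+(8+\nu)\delta+4\nu^3\eta\bigr)
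\;\le\;\kappa\Bigl(1+\frac1\nu\Bigr).
\end{align*}
The first inequality uses \(g_\nu=\delta^2\). The second uses Claim~\ref{clm:staircase} and \(1/\delta\ge4\nu\). The third holds because \((8+\nu)\delta\) and \(4\nu^3\eta\) are each at most \(1/(2\nu)\).

If no layer is active, the saving is at most \(0\). Two or more layers are active with probability at most \(\nu^2\eta^2\), and the saving never exceeds \(1\). Since \(r\le\nu-1\),
\[
\E[1-\Cmax]
\le(\nu-1)\eta\kappa\Bigl(1+\frac1\nu\Bigr)+\nu^2\eta^2
=\eta\kappa\Bigl(\nu-\frac1\nu+\frac1{8\nu^2}\Bigr)
<\eta\kappa\nu.
\]
By \eqref{eq:bic-first-best}, \(\E[\Cmax]>\E[\OPT_m]\).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Exponential Separation}
\label{sec:separation}

The truthfulness of Shortlist relies on averaging over its lottery, whereas MinWork stays truthful when its coins are revealed. This section shows that the stronger guarantee requires exponentially many layers.

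\subsection{The Lower Bound for Universal Truthfulness}
\label{sec:det-lower}

The hard instance has exponentially many opportunities to finish early, and each requires two machines to split the jobs in one particular way. A small perturbation of the processing times makes any two of these splits incompatible with truthfulness.

\paragraph{The hard instance.}
Let \(\nu\ge4\) and \(k=\nu-2\). There are \emph{shared} jobs \(1,\ldots,k\) and two further jobs \(A\) and \(B\). For \(j\in[k]\), let
\[
v_j=2^k+2^{j-1},\qquad w_j=2^k-2^{j-1}.
\]
Put \(V=v([k])\) and \(Z=V+1/2\). Distinct subsets of \([k]\) have distinct integer values under \(v\). List the \(D=\binom{k}{\lfloor k/2\rfloor}\) subsets of size \(\lfloor k/2\rfloor\) as \(S_1,\ldots,S_D\), in increasing order of \(v\). Since \(v_j+w_j\) does not depend on \(j\),
\begin{equation}
\label{eq:opposite}
v(S_1)<\cdots<v(S_D)
\qquad\text{and}\qquad
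w(S_1)>\cdots>w(S_D).
\end{equation}

Set \(\xi=1/(8D)\), \(\delta=\xi/V^2\), and \(\rho=\xi/(D^2Z)\). For \(\ell\in[D]\), define two types:
\[
\begin{array}{c|ccc}
 & \text{shared job }j & A & B\\
\hline
\alpha^\ell & v_j-\delta\,v(S_\ell)\,w_j & V-v(S_\ell) & Z\\
\beta^\ell & v_j+\delta\,v(S_\ell)\,w_j & Z & v(S_\ell)
\end{array}
\]
The terms involving \(\delta\) change any load by at most \(\delta V^2=\xi\). In particular, all times are nonnegative.

Let \(f\) and \(f'\) be the distributions on \([D]\) with \(f_\ell\propto\rho^\ell\) and \(f'_\ell\propto\rho^{-\ell}\). Then
\[
f_\ell f'_{\ell'}=\kappa\rho^{\ell-\ell'}
\]
for a constant \(\kappa\in(0,1]\). Set \(\eta=\xi\kappa/(8D^2Z)\). An \emph{ordinary} machine has time \(Z\) for every job. Machines \(3,\ldots,m\) are always ordinary. Machines \(1\) and \(2\) are independent, and each is \emph{active} with probability \(\eta\) and ordinary otherwise. An active machine \(1\) has type \(\alpha^\ell\) with \(\ell\sim f\). An active machine \(2\) has type \(\beta^{\ell'}\) with \(\ell'\sim f'\). This is a product prior.

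\paragraph{The first-best optimum.}
The optimum never exceeds \(Z\): give \(A\) to machine \(1\), \(B\) to machine \(2\), and one shared job to each of the machines \(3,\ldots,\nu\). For the types \((\alpha^\ell,\beta^\ell)\), giving \(S_\ell\cup\{A\}\) to machine \(1\) and the rest to machine \(2\) has makespan between \(V\) and \(V+\xi\). Call this allocation the \emph{\(\ell\)-th split}. Here the saving is \(Z\) minus the makespan, and
\begin{equation}
\label{eq:det-first-best}
\E[Z-\OPT_m]\ge\eta^2\kappa D\Bigl(\frac12-\xi\Bigr)=\eta^2\kappa\Bigl(\frac D2-\frac18\Bigr).
\end{equation}

\begin{claim}[At most one split]
\label{clm:one-split}
Fix a deterministic truthful mechanism and slots \(s=(1,a)\) and \(s'=(2,a')\), and let all other slots report the ordinary type. There is at most one \(\ell\) for which the reports \((\alpha^\ell,\beta^\ell)\) lead to the \(\ell\)-th split between \(s\) and \(s'\).
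\end{claim}

\begin{proof}
Suppose that this happens for two indices \(\ell<\ell'\), and let \(\lambda=v(S_{\ell'})-v(S_\ell)>0\). Consider the reports \((\alpha^{\ell'},\beta^\ell)\). Let \(X\) and \(Y\) be the sets of shared jobs that \(s\) and \(s'\) then receive.

The vector \(\alpha^\ell-\alpha^{\ell'}\) equals \(\lambda\delta w\) on the shared jobs, \(\lambda\) on \(A\), and \(0\) on \(B\). Apply Lemma~\ref{lem:cycle} with \(d=2\) to slot \(s\), keeping the report of \(s'\) at \(\beta^\ell\). After division by \(\lambda\), it gives
\[
\delta\,w(S_\ell)+1\le\delta\,w(X)+\one\{s\text{ receives }A\}.
\]
Hence \(w(X)\ge w(S_\ell)\).

Similarly, \(\beta^{\ell'}-\beta^\ell\) equals \(\lambda\delta w\) on the shared jobs, \(0\) on \(A\), and \(\lambda\) on \(B\). Applying the lemma to \(s'\), with the report of \(s\) kept at \(\alpha^{\ell'}\), gives \(w(Y)\ge w([k])-w(S_{\ell'})\).

By \eqref{eq:opposite}, \(w(X)+w(Y)>w([k])\). This is impossible, because \(X\) and \(Y\) are disjoint and \(w\) is positive.
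\end{proof}

\begin{theorem}[Exponential lower bound]
\label{thm:det-lower}
Let \(\nu=\min\{m,n\}\ge4\). On the product prior above, every universally truthful mechanism that matches the first best uses
\[
r\ge\binom{\nu-2}{\lfloor\nu/2\rfloor-1}^{1/2}=\Omega\!\left(\frac{2^{\nu/2}}{\nu^{1/4}}\right)
\]
layers. In particular, this holds for deterministic truthful mechanisms.
\end{theorem}

\begin{proof}
Suppose that \(r^2\le D-1\), and first consider a deterministic truthful mechanism. A positive saving requires \(A\) to go to an active copy of machine \(1\) and \(B\) to an active copy of machine \(2\).

Condition on the event that \(s=(1,a)\) and \(s'=(2,a')\) are the only active slots, and let their types be \(\alpha^\ell\) and \(\beta^{\ell'}\). If the saving is positive, then \(s\) receives \(S\cup\{A\}\) for some \(S\subseteq[k]\), and \(s'\) receives the rest. Their loads are at least
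\[
V+v(S)-v(S_\ell)-\xi
\qquad\text{and}\qquad
V+v(S_{\ell'})-v(S).
\]
Both must be below \(V+1/2\), so integrality gives \(v(S_{\ell'})\le v(S)\le v(S_\ell)\). There are three cases.
\begin{itemize}
\item If \(\ell<\ell'\), a positive saving is impossible.
\item If \(\ell=\ell'\), a positive saving requires the \(\ell\)-th split and is at most \(1/2\). Each such pair has probability \(\kappa\), and by Claim~\ref{clm:one-split} at most one of them has a positive saving.
\item If \(\ell>\ell'\), the pair has probability at most \(\kappa\rho\), and the saving is at most \(Z\).
\end{itemize}
The conditional expected saving is thus at most \(\kappa(1/2+D^2\rho Z)=\kappa(1/2+\xi)\).

There are \(r^2\) choices of \((s,s')\), and each is the set of active slots with probability at most \(\eta^2\). Three or more slots are active with probability at most \((2r\eta)^3\le8D^2\eta^3\). Therefore
\[
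\E[Z-\Cmax]
\le(D-1)\eta^2\kappa\Bigl(\frac12+\xi\Bigr)+8D^2\eta^3Z
=\eta^2\kappa\Bigl(\frac D2-\frac38\Bigr).
\]
By averaging, the same bound holds for every universally truthful mechanism. It is strictly smaller than the bound in \eqref{eq:det-first-best}, so the mechanism does not match the first best.
\end{proof}

\subsection{The Upper Bound for Universal Truthfulness}

A single exponential in the number of jobs is enough. The mechanism guesses the bundles of an optimal schedule and auctions each of them to a separate group of slots. A blind guess may succeed with probability only \(n^{-\Theta(n)}\). We raise this to \(2^{-O(n)}\) by letting the bundle of each group depend on the reports of the other groups.

\begin{theorem}[Exponential upper bound]
\label{thm:det-upper}
For all \(m\) and \(n\), there is a prior-independent, universally truthful, ex-post individually rational mechanism with \(2^{O(n)}\) layers that satisfies \eqref{eq:dominance} for every prior and every \(z\ge0\). In particular, it matches the first best on every prior.
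\end{theorem}

The proof is in Appendix~\ref{sec:appendix}. If the prior is known, fixing the best outcome of the coins gives a deterministic truthful mechanism that matches the first best with the same number of layers.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Sampled competition can offset the entire cost of incentives in unrelated-machines scheduling. To match the first best on all priors, \(\Theta(\min\{m,n\})\) layers are necessary and sufficient, both for truthful-in-expectation mechanisms and for randomized BIC mechanisms. When \(n\le m\), the corresponding number for universally truthful mechanisms is \(2^{\Theta(n)}\).

We leave three questions open. The linear lower bound uses correlation within a layer, and lotteries may need fewer layers on product priors. The exponential lower bound uses dominant strategies, so for deterministic BIC mechanisms our results place the answer only between \(\min\{m,n\}\) and \(2^{O(n)}\). Finally, we do not know whether a universally truthful mechanism can match the first best with a number of layers that depends on \(m\) alone.

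%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Deferred Proofs}
\label{sec:appendix}

\subsection{Impartial partition rules}

Let \(G\subseteq[n]\) be a set of \emph{groups} and \(J\) a set of jobs, where \(G\) is nonempty unless \(J\) is empty. Each group \(g\) has a cost function \(\phi_g\) from sets of jobs to \([0,\infty]\), with \(\phi_g(\varnothing)=0\). A \emph{partition rule} maps the cost functions to a partition \((B_g)_{g\in G}\) of \(J\) into possibly empty bundles. The rule is \emph{impartial} if, for every \(g\), the bundle \(B_g\) does not depend on \(\phi_g\). A partition is \emph{optimal} if it minimizes \(\max_g\phi_g(B_g)\).

Define \(Q(0)=1\) and \(Q(k)=n\,3^k\,Q(\lfloor k/2\rfloor)\) for \(k\ge1\). Then
\[
Q(n)\le n^{1+\log_2n}\,9^n=2^{O(n)}.
\]

\begin{lemma}
\label{lem:impartial}
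If \(|J|\le k\), there is a list of \(Q(k)\) impartial partition rules such that, for every profile of cost functions, at least one of them outputs an optimal partition.
\end{lemma}

\begin{proof}
We use induction on \(k\). Rules may be repeated, so it suffices to find at most \(Q(k)\) of them. If \(J\) is empty, one rule suffices. Otherwise, let \(Q'=Q(\lfloor k/2\rfloor)\).

For a \emph{pivot} \(g\in G\), let \(G_-\) and \(G_+\) be the sets of groups in \(G\) before and after \(g\). A \emph{cut} consists of a pivot and a partition \(J=J_-\cup J_0\cup J_+\) such that \(|J_\pm|\le\lfloor k/2\rfloor\), and \(J_\pm\) is empty whenever \(G_\pm\) is empty. There are at most \(n3^k\) cuts.

Fix a cut. By induction, each of \((G_-,J_-)\) and \((G_+,J_+)\) has a list of \(Q'\) impartial rules, which we index by the integers modulo \(Q'\). Let \(e_-\) be the first index whose rule gives an optimal partition for \((G_-,J_-)\). It depends only on the cost functions of the groups in \(G_-\). Define \(e_+\) in the same way. For each residue \(e\) modulo \(Q'\), consider the following rule:
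\begin{itemize}
\item the pivot receives \(J_0\);
\item the groups in \(G_-\) divide \(J_-\) by their rule with index \(e-e_+\);
\item the groups in \(G_+\) divide \(J_+\) by their rule with index \(e-e_-\).
\end{itemize}
This rule is impartial. The pivot's bundle is fixed, and any other group affects neither the index used on its own side nor its own bundle under that index. In total we obtain at most \(n3^kQ'=Q(k)\) rules.

Now fix the cost functions and an optimal partition. Let \(g\) be the first group such that the groups up to and including \(g\) receive more than half of \(J\). The groups before \(g\) and the groups after \(g\) each receive at most half of \(J\), so the partition induces a cut with pivot \(g\). For this cut and \(e=e_-+e_+\), the two sides use the indices \(e_-\) and \(e_+\). Both sides are then divided optimally, and so the whole partition is optimal.
\end{proof}

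\subsection{Proof of Theorem~\ref{thm:det-upper}}

\begin{proof}
Let \(C=4\exp(n)\,Q(n)\) and \(b=\lceil nC\rceil+1\). Use \(r=(n+2)b=2^{O(n)}\) layers, divided in advance into \(n+2\) blocks of \(b\) layers: a \emph{sample block}, a \emph{bundle block}, and one \emph{fallback block} for each job. Ties in the auctions below are broken by a fixed order.

\begin{enumerate}
\item Let \(H\) be the smallest optimal makespan among the reported layers of the sample block. The slots of this block receive no jobs and no payments.
\item Place each slot of the bundle block in one of \(n\) groups, independently and uniformly at random. For a nonempty set \(S\) of jobs, let \(\phi_g(S)\) be the smallest reported time \(t_s(S)\) of a slot \(s\) in group \(g\), or \(\infty\) if the group is empty.
\item Choose uniformly one of the \(Q(n)\) rules that Lemma~\ref{lem:impartial} provides for all groups and all jobs. Apply it to obtain bundles \(B_1,\ldots,B_n\).
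\item Offer each nonempty \(B_g\) to group \(g\) in a second-price auction with reserve \(H\). That is, if \(\phi_g(B_g)\le H\), the lowest bidder receives the bundle and is paid the smaller of \(H\) and the lowest competing bid in the group (or \(H\) if there is none).
\item Assign each remaining job by a second-price auction among the slots of its fallback block.
\end{enumerate}

Fix the coins. A slot in the sample block has utility zero whatever it reports. A slot in group \(g\) affects neither \(H\) nor \(B_g\). A slot in a fallback block does not affect whether its job is offered. Hence each slot faces at most one second-price auction, whose terms it cannot influence. The mechanism is universally truthful and ex-post individually rational, and it does not refer to the prior.

Fix \(z\ge0\), and let \(p=\Prb_{T\sim F}[\OPT_m(T)\le z]\). We show that \(\Prb[\Cmax\le z]\ge p\).

First suppose that \(p\ge1/C\). If the sample block and all fallback blocks contain a layer with optimum at most \(z\), then every bundle that is sold takes time at most \(H\le z\), and every remaining job is alone on a slot where it takes time at most \(z\). Therefore
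\[
\Prb[\Cmax>z]
\le(n+1)(1-p)^b
\le(1-p)(n+1)\exp(-n)
\le1-p,
\]
where we used \(p(b-1)\ge n\).

Now suppose that \(p<1/C\). Let \(Y\) be the smallest optimal makespan of a layer in the bundle block. Since \(Y\) and \(H\) are independent and identically distributed,
\[
\Prb\bigl[Y\le\min\{z,H\}\bigr]
\ge\frac12\Prb\bigl[\min\{Y,H\}\le z\bigr]
=\frac{1-(1-p)^{2b}}2
\ge\frac{\min\{1,bp\}}4.
\]
Fix a profile in this event, and an allocation with makespan \(Y\) within one layer of the bundle block. It uses at most \(n\) slots, and these fall into distinct groups with probability at least \(n!/n^n\ge\exp(-n)\). In that case some partition satisfies \(\max_g\phi_g(B_g)\le Y\). By Lemma~\ref{lem:impartial}, the chosen rule outputs such a partition with probability at least \(1/Q(n)\). Since \(Y\le H\), all nonempty bundles are then sold, and the makespan is at most \(Y\le z\). Hence
\[
\Prb[\Cmax\le z]\ge\frac{\min\{1,bp\}}{C}\ge p,
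\]
because \(p<1/C\) and \(b\ge C\). This proves \eqref{eq:dominance}, and integration over \(z\) shows that the mechanism matches the first best.
\end{proof}

\end{document}
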